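# Sharing Quality, Hiding Quantity: Information and Regret Limits for Differentially Private Federated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Solanki, Kanaparthy, Damle and Gujar study competing agents who learn producers' qualities together while keeping their procurement quantities differentially private. They leave the regret under privacy open. We bound what any interactive protocol can share, when privacy is required of the messages and its probability includes the i.i.d. Bernoulli quality realisations.

Suppose that an agent can buy $k$ units per round and that each round's quantity is $\epsilon$-private. For qualities in $[1/4,3/4]$, the best messages after $t$ rounds carry the Fisher information of
$$(8/9+o(1))\,k\epsilon^2t^3\ln\frac1{\epsilon t}$$
raw samples, as $\epsilon t\to0$, $t\to\infty$ and $kt/\ln(1/\epsilon t)\to\infty$. Protecting the realisations instead allows only $O(k\epsilon^2t^2)$.

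For one producer, $n$ agents of equal capacity and pure privacy, we then determine the minimax regret up to logarithmic factors. With a quality constraint and separated instances, the exploration time obeys a cube-root law. Without the constraint or separation, the regret per agent over $T$ rounds is $\tilde\Theta\big(k+\sqrt{kT/n}+\sqrt{k\min\{T,1/(\epsilon\sqrt n)\}}\big)$.

## 1 Introduction

Manufacturers who buy from the same producers gain by pooling what they learn about quality. They also compete, and the size of an order can reveal a sales forecast. Solanki et al. [2022] model this as a federated combinatorial bandit. The secret in their model is unusual: it is the number of samples an agent has taken, rather than the values of those samples.

They observe that an exact quality estimate leaks the quantity behind it (their Claim 1). Their algorithm, P-FCB, therefore adds Gaussian noise to both the quantities and the realisations. They evaluate it by simulation and leave regret bounds under privacy as future work. This raises a basic question: how much can an agent say about quality without revealing how much it bought?

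**Our Approach and Contributions.** To hide a sample size, a message must have nearly the same distribution whether or not the samples exist. A highly oscillating function of the sample mean is almost erased by sampling noise, yet its expectation can still change quickly with the quality. We construct the best such functions from Chebyshev polynomials, and use a contour integral to show that nothing does better.

Throughout, capacities are equal and the privacy guarantee averages over the realisations (Definition 1).

1. We find the largest Fisher information that private messages can carry, for qualities in $[1/4,3/4]$. The result is tight up to constants for $(\epsilon,\delta)$-privacy, under a mild condition on the sample size. For pure privacy we find the sharp constants in the high-privacy limit: $8/9$ when single rounds are hidden, and $2$ when the whole history is hidden (Theorem 1).
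2. For $\gamma$-separated instances with a quality constraint and pure privacy, we find the necessary exploration time up to logarithms. Its privacy term is $(nk\gamma^2\epsilon^2)^{-1/3}$. The upper bound allows any number of producers, and the lower bound is for one (Theorem 2).
3. For one producer, no quality constraint and pure privacy, we give an algorithm, Q-FCB, that is minimax optimal up to logarithms for arbitrary costs (Theorem 3). When the whole history is hidden, costs are equal and $n\epsilon^2$ is at least polylogarithmic, the optimal regret is $\Theta\big(k+\sqrt{kT/(n\epsilon^2\ln(e/\epsilon))}\big)$, with no hidden logarithms.

The last rate is smaller by a factor $\sqrt{\ln(e/\epsilon)}$, in its main term, than any protocol can achieve while keeping the realisations locally private.

## 2 Related Work

*Private federated bandits.* The constrained model comes from Deva et al. [2021] and its private federated version from Solanki et al. [2022]. Dubey and Pentland [2020] and Zhou and Chowdhury [2023] protect contexts and rewards. Huang et al. [2023] prove lower bounds under user-level privacy. These lower bounds do not apply when only quantities are secret.

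*Information under privacy.* Barnes et al. [2020] bound Fisher information under local privacy, including interactive protocols. Kent et al. [2024] and Auddy et al. [2026] treat holders of many samples. Our Proposition 1 is a bound of this known type, included as a benchmark. Our way of summing information over agents is also standard.

*Private sample size.* Awan et al. [2024] study inference when both the data and its size are private. Kamath et al. [2023, Appendix E.1] hide the size by subsampling to a noisy underestimate, which is cheap when the sample is much larger than $1/\epsilon$. Our main results concern the opposite regime, where we know of no earlier optimal bounds. Using the data's randomness for privacy follows Bhaskar et al. [2011] and Bassily et al. [2013]. Protecting $w$ rounds at once is related to the $w$-event privacy of Kellaris et al. [2014].

*Techniques.* Lemma 1 is a finite-strip version of the Riesz–Boas interpolation formula [Boas, 1954]. Vinayak et al. [2019, Lemma 4.4] bound the degree-$N$ Bernstein coefficients of the degree-$D$ Chebyshev polynomial by $(N+1)e^{D^2/N}$; see also Bogdanov et al. [2019]. We need to remove the prefactor and asymptotically halve the exponent (Lemma 2). Decoding a mean at several scales follows Joseph et al. [2019]. Our elimination rule follows Auer and Ortner [2010].

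## 3 Preliminaries

The letters $c$ and $C$ denote positive absolute constants. Let $\Lambda=\ln(3mnkT)$. The notation $\tilde\Theta$ hides powers of $\Lambda$.

### 3.1 Federated Combinatorial Multi-armed Bandits

There are $m$ producers, $n$ agents and $T$ rounds. In each round, agent $j$ buys $l_{ij}\in\{0,\dots,k\}$ units from producer $i$. Each unit yields an independent $\mathrm{Bernoulli}(q_i)$ realisation and expected revenue $q_i-c_{ij}$, where $c_{ij}\in[0,1]$. When $m=1$ we drop the index $i$.

*Regret.* A procurement vector is feasible if $\sum_i l_{ij}(q_i-\alpha)\ge0$. Its regret is its revenue shortfall from the best feasible vector. An infeasible vector incurs the penalty $mk$, which bounds every shortfall. We write $\mathcal R$ for the expected total regret divided by $n$.

*Protocols.* Each agent consists of a *buyer* and a *sender*, which may share coins and may both know the costs. Different agents have independent coins. The buyer chooses quantities using everything the agent has seen. After each round, the sender receives that round's *record*, namely the quantities and their realisations. The senders then broadcast a bounded number of messages from finite alphabets, on a fixed schedule but with arbitrary interaction. The messages form the *transcript*.

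### 3.2 Differential Privacy (DP)

A *script* for agent $u$ and producer $i$ is a word $\mathbf e\in\{0,\dots,k,*\}^T$. If $\mathbf e_t=*$, the sender receives the true record for producer $i$ in round $t$. Otherwise it receives the quantity $\mathbf e_t$ and that many fresh $\mathrm{Bernoulli}(q_i)$ realisations. The buyer's own observations are not altered.

**Definition 1 (Quantity privacy).** Let $\epsilon\in(0,1]$, $\delta\in[0,1]$ and $1\le w\le T$. A protocol is *$(\epsilon,\delta,w)$-private* if the following holds for all qualities, every agent and producer, and every strategy of the other agents. For any two scripts that differ in at most $w$ rounds, the transcript laws $P,P'$ satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$.

A strategy is any randomised rule for choosing messages from the transcript so far. The case $w=1$ has the adjacency of Solanki et al., and $w=T$ hides the whole history. We have made three choices in formalising their definition.

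- Scripts without $*$ are their fixed procurement histories. We allow $*$ so that the guarantee covers the real run, whose history is adaptive.
- Their definition constrains the other agents' purchases. We constrain the messages, since a competitor need not follow the protocol. Their privacy analysis of P-FCB also concerns the messages.
- The probability includes the realisations, whose very number depends on the history. The guarantee therefore relies on the i.i.d. model and on the adversary not having seen the realisations.

A sender that is DP for adaptively chosen records satisfies Definition 1 with $w=1$. Our lower bounds thus cover noise-adding senders such as that of P-FCB, with discretised messages.

### 3.3 Shared Information

Let $m=1$. Fix an agent, and fix a strategy of the others that does not depend on $q$. Let $f_z(q)$ be the probability that the transcript of the first $t$ rounds is $z$ in the real run. The agent's *shared information* is
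$$J=q(1-q)\sum_z \frac{f_z'(q)^2}{f_z(q)}.$$
This is Fisher information, scaled so that one raw sample counts as $1$. In particular, $J\le kt$. Let $J^*(t,q)$ be its supremum over private protocols and strategies. Define
$$x_t=\min\{1,\epsilon\lceil t/w\rceil\},\qquad \delta_t=\min\{1,\delta\lceil t/w\rceil\},\qquad \Phi_t=x_t^2\ln(e/x_t)+\delta_t .$$

## 4 Information in Quantity-private Messages

**Theorem 1.** *Let $m=1$ and $q\in[1/4,3/4]$, and write $x=x_t$.*

*(a) We have $J^*(t,q)\le C\,kt\,\Phi_t$. If $kt\ge\ln(e/x)$, then also $J^*(t,q)\ge c\,kt\,\Phi_t$.*

*(b) Let $\delta=0$, $x\to0$ and $kt/\ln(1/x)\to\infty$. Then*
$$J^*(t,q)=(\kappa+o(1))\,kt\,x^2\ln(1/x),$$
*where $\kappa=2$ if $t\le w$, and $\kappa=8/9$ if $t/w\to\infty$.*

We first prove the upper bounds, and then construct messages that attain them.

### 4.1 What Cannot Be Shared

For a polynomial $f(q)$, write $F(\theta)=f(\sin^2(\theta/2))$. Since $dq/d\theta=\sqrt{q(1-q)}$, we have $J=\sum_zF_z'(\theta)^2/F_z(\theta)$.

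Call $f$ an *$N$-response* if $f(q)=\mathbb E\,h(S)$ for some $h\ge0$, where $S\sim\mathrm{Bin}(N,q)$. The probability of any event determined by at most $N$ realisations and independent coins is an $N$-response.

For $\zeta=v+\mathrm ib$,
$$|\sin^2(\zeta/2)|=\tfrac12(\cosh b-\cos v),\qquad |\cos^2(\zeta/2)|=\tfrac12(\cosh b+\cos v). \tag{1}$$
Applying the triangle inequality to the binomial sum, every $N$-response satisfies
$$|F(v+\mathrm ib)|\le(\cosh b)^Nf(\tilde q)\le e^{Nb^2/2}f(\tilde q),\qquad \tilde q=\tfrac12\Big(1-\frac{\cos v}{\cosh b}\Big). \tag{2}$$

**Lemma 1.** *For every real $\theta$, every $N\ge1$ and every $\lambda\ge1$, there are probability measures $\mu_\lambda,\nu_\lambda$ on $[0,1]$ such that all $N$-responses $f_1,f_2$ satisfy*
$$|F_1'(\theta)-F_2'(\theta)|\le\sqrt N\Big(\lambda\int|f_1-f_2|\,d\mu_\lambda+3e^{-\lambda^2/2}\int(f_1+f_2)\,d\nu_\lambda\Big).$$

*Proof.* Let $G(\zeta)=(F_1-F_2)(\theta+\zeta)$, $D=\lambda\sqrt N$ and $b=\lambda/\sqrt N$. Integrate $G(\zeta)/(\zeta^2\cos D\zeta)$ around rectangles with horizontal sides on $\operatorname{Im}\zeta=\pm b$ and vertical sides at large multiples of $\pi/D$. On the vertical sides $G$ is bounded and $|\cos D\zeta|\ge1$, so their contribution tends to zero. On the horizontal sides, $|\cos D\zeta|\ge\sinh(Db)$.

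The residue at $0$ is $G'(0)$. The other poles are $\zeta_r=(r+\frac12)\pi/D$ for $r\in\mathbb Z$. Hence
$$|G'(0)|\le D\sum_{r\in\mathbb Z}\frac{|G(\zeta_r)|}{\pi^2(r+\frac12)^2}+\frac1{b\sinh(Db)}\int_{\mathbb R}|G(v+\mathrm ib)|\,\frac{b\,dv}{\pi(v^2+b^2)} .$$
The weights in the sum and in the integral each have total mass $1$. Apply (2) inside the integral, and note that $e^{\lambda^2/2}/(\lambda\sinh\lambda^2)\le3e^{-\lambda^2/2}$. Transporting the two sets of weights to the variable $q$ gives $\mu_\lambda$ and $\nu_\lambda$. ∎

*Proof of the upper bound in Theorem 1(a).* Since $J\le kt$, we may assume $x\le1/8$ and $\delta_t<1$. Let $N=kt$. Each $f_z$ is an $N$-response.

Let $p_z$ be the probability of $z$ under the all-zero script. It does not depend on $q$, because the sender then sees no realisations. Group privacy over $\lceil t/w\rceil$ steps shows that $(f_z(q'))_z$ and $(p_z)_z$ are $(x,3\delta_t)$-indistinguishable for every $q'\in[0,1]$. Therefore the excesses
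$$e_z(q')=\big(|f_z(q')-p_z|-2xp_z\big)_+$$
satisfy $\sum_ze_z(q')\le6\delta_t$.

Let $Z=(S-Nq)/\sqrt{Nq(1-q)}$, and let $q_\pm$ be the parameters obtained by tilting $\mathrm{Bin}(N,q)$ by $e^{\pm Z}$. Define
$$A_z=e_z(q)+e_z(q_+)+e_z(q_-)+\sum_{\lambda=1}^\infty2^{-\lambda}\int e_z\,d(\mu_\lambda+\nu_\lambda).$$
Then $\sum_zA_z\le30\delta_t$. It suffices to prove, for each $z$, that
$$F_z'^2/F_z\le CN\big(p_zx^2\ln(1/x)+A_z\big). \tag{3}$$
We drop the index $z$.

*Case 1: $A\ge p/4$.* Write $f=\mathbb Eh(S)$, so that $F'=\sqrt N\,\mathbb E[hZ]$. Hoeffding's lemma gives $\mathbb Ee^{\pm Z}\le e^{2/3}<2$. By Cauchy–Schwarz and $Z^2\le e^Z+e^{-Z}$,
$$F'^2/F\le N\,\mathbb E[hZ^2]\le2N\big(f(q_+)+f(q_-)\big)\le2N(2.5p+A)\le22NA .$$

*Case 2: $\rho:=A/p<1/4$.* Here $F\ge p(1-2x-\rho)\ge p/2$. Lemma 1, applied to $f$ and the constant $p$, gives for every integer $\lambda\ge1$
$$|F'|\le p\sqrt N\big(2\lambda x+(\lambda+3)2^\lambda\rho+9e^{-\lambda^2/2}\big).$$
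Take $\lambda=\big\lceil\sqrt{2\ln(1/\max\{x,\rho\})}\big\rceil$. Then $e^{-\lambda^2/2}\le x+\rho$ and $\lambda\le C\sqrt{\ln(1/x)}$. Moreover,
$$(\lambda+3)2^\lambda\le Ce^{(\lambda-1)^2/4}\le C\max\{x,\rho\}^{-1/2}.$$
Thus $|F'|\le Cp\sqrt N\big(x\sqrt{\ln(1/x)}+\sqrt\rho\big)$, which proves (3). ∎

*Proof of the upper bound in Theorem 1(b).* Let $K=1$ if $t\le w$, and otherwise fix an integer $K$. Put $t_i=\lfloor it/K\rfloor$. Let $f_z^i$ be the probability of $z$ under the script with $*$ in the first $t_i$ rounds and $0$ afterwards. This is a $kt_i$-response, since later realisations cannot affect the sender. Also $f_z^0=p_z$ and $f_z^K=f_z$.

Group privacy gives, uniformly in $z$ and on $[0,1]$,
$$e^{-x}p_z\le f_z^i\le e^xp_z,\qquad |f_z^i-f_z^{i-1}|\le(1+o(1))\,xp_z/K .$$
Apply Lemma 1 to each consecutive pair, with $N=kt_i$ and $\lambda^2=2\ln(1/x)$. Its second term is $O(xp_z\sqrt{kt})$, which is negligible because $\lambda\to\infty$. Summing over $i$,
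$$|F_z'|\le(1+o(1))\,p_z\,x\sqrt{2kt\ln(1/x)}\cdot\frac1K\sum_{i=1}^K\sqrt{i/K}.$$
Square, divide by $F_z\ge e^{-x}p_z$, and sum over $z$. The last factor is $1$ when $K=1$ and tends to $2/3$ as $K\to\infty$. This gives the constants $2$ and $8/9$. ∎

### 4.2 What Can Be Shared

The next lemma shows that a bounded polynomial has an unbiased estimator of controlled size.

**Lemma 2.** *Let $f$ be a real polynomial of degree at most $D$ with $|f|\le1$ on $[0,1]$. Let $0<\eta<1$ and $H=(1-\eta)N\ge D$. There is a function $g$ such that $\mathbb Eg(S)=f(q)$ for $S\sim\mathrm{Bin}(N,q)$ and all $q$, and*
$$|g|\le\sqrt{\pi/\eta}\,\exp\Big(\frac{D^2}{2H}\Big(1+\frac{D^2}{H^2}\Big)\Big).$$
*In particular, one can take $|g|\le3e^{2D^2/N}$ when $D\le N/2$.*

*Proof.* Define $g$ by $(1+z)^Nf(z/(1+z))=\sum_s\binom Nsg(s)z^s$. Substituting $z=q/(1-q)$ shows that $g$ is unbiased. The endpoint values are $g(0)=f(0)$ and $g(N)=f(1)$.

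For $0<s<N$, put $p=s/N$, $\chi=1-p+pe^{\mathrm iv}$ and $\xi=pe^{\mathrm iv}/\chi$. Cauchy's formula on $|z|=p/(1-p)$ gives
$$\binom Nsp^s(1-p)^{N-s}\,|g(s)|\le\frac1{2\pi}\int_{-\pi}^\pi|\chi|^N|f(\xi)|\,dv. \tag{4}$$

Write $\xi=\sin^2(\zeta/2)$ and $b=|\operatorname{Im}\zeta|$. By (1), $\cosh b=|\xi|+|1-\xi|=1/|\chi|$. The function $F$ is a trigonometric polynomial of degree at most $D$ that is bounded by $1$ on the real line. The maximum principle therefore gives $|f(\xi)|\le e^{Db}$.

For $0\le y\le1$,
$$\sup_{b\ge0}\,(yb-\ln\cosh b)=\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}\le\frac{y^2}2(1+y^2).$$
Taking $y=D/H$ bounds $|\chi|^H|f(\xi)|$ by the exponential in the statement.

The remaining factor satisfies $|\chi|^{\eta N}\le\exp(-2\eta Np(1-p)v^2/\pi^2)$. Its average over $v$ is at most $\sqrt{\pi/(8\eta Np(1-p))}$. The binomial probability in (4) is at least $1/\sqrt{8Np(1-p)}$ [MacWilliams and Sloane, 1977, Chapter 10, Lemma 7]. Dividing proves the bound. The last assertion is the case $\eta=1/2$. ∎

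**The ramp bit.** Consider a block of $t$ records containing $W$ units in total, and an amplitude $0<y\le1/16$. Define
$$N=\lceil kt/2\rceil,\qquad a=\frac{(W-N+1)_+}{kt-N+1}.$$
Let $D$ be the largest power of two not exceeding
$$\max\Big\{1,\ \min\Big\{N/2,\ \sqrt{(N/2)\ln(1/(3y))}\Big\}\Big\}.$$
Then
$$D\ge c\min\big\{kt,\sqrt{kt\ln(1/y)}\big\}\ge c\sqrt{kt}. \tag{5}$$

Let $f$ have degree at most $D$, with $|f|\le1$ on $[0,1]$. By Lemma 2, it has an unbiased estimator $g$ from $N$ samples with $y|g|\le1$. For $D=1$, use $g(s)=f(s/N)$ instead.

The *ramp bit* is $Y\in\{-1,1\}$ with conditional mean $y\,a\,g(S)$, where $S$ is the sum of the first $N$ realisations. When fewer than $N$ exist, $a=0$ and $Y$ is uniform. If the block's quantities do not depend on its realisations, then
$$\Pr(Y=\pm1)=\tfrac12\big(1\pm y\,a\,f(q)\big).$$
Changing $w'$ quantities changes $a$ by at most $\min\{1,2w'/t\}$. The privacy loss is therefore at most
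$$2y\min\{1,2w'/t\}. \tag{6}$$
The estimator $g$ may be as large as $1/y$, but only its mean $f$ enters the privacy calculation. This is the source of the logarithmic gain.

**Steep polynomials.** Let $P_D$ be the Chebyshev polynomial, so $P_D(\cos\phi)=\cos D\phi$. Fix $q\in[1/4,3/4]$ with angle $\theta\in[\pi/3,2\pi/3]$. For every $D\ge1$ there is an $f$ of degree at most $D$, bounded by $1$ on $[0,1]$, with
$$F'(\theta)\ge\max\{1/2,\ D-C\}.$$
For bounded $D$, take $f(q')=2q'-1$. For large $D$, take $f(q')=\pm P_D\big((1-\pi/D)(1-2q')+s\big)$, choosing $|s|\le\pi/D$ so that $f(q)=0$. This is possible because consecutive zeros of $P_D$ are at most $\pi/D$ apart. The slope bound follows from $|P_D'(v)|=D/\sqrt{1-v^2}$ at each zero $v$.

*Proof of the lower bounds in Theorem 1.* The buyer always buys $k$ units, and the sender speaks once, after round $t$. A bit whose mean is $M(\theta)$ has information at least $M'(\theta)^2$.

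(a) Send the ramp bit for a steep polynomial, with $y=x/16$. Since $\lceil t/w\rceil\min\{1,2w/t\}\le4$, the loss (6) is at most $\epsilon/2$. By (5), the information is at least $c\,kt\,x^2\ln(e/x)$ when $kt\ge\ln(e/x)$.

Alternatively, send $S$ with probability $a\delta_t/4$ and a blank otherwise. This is $(0,\delta)$-private and has information $N\delta_t/4$. The better of the two protocols proves (a).

(b) Fix $\eta\in(0,1)$. For a sample size $N'$ of order $kt$, take a steep polynomial of degree $\lfloor(1-\eta)\sqrt{2N'\ln(1/x)}\rfloor$. By Lemma 2, its estimator from the first $N'$ realisations is bounded by $x^{-(1-\eta)+o(1)}=o(1/x)$.

If $t\le w$, take $N'=kt$ and send a bit with conditional mean $(1-\eta)x\,\mathbf 1\{W=kt\}\,g$. Its unconditional mean is either $0$ or $(1-\eta)xf(q)$. It is therefore private for small $x$, and its information is at least $(2(1-\eta)^4-o(1))\,kt\,x^2\ln(1/x)$.

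If $t/w\to\infty$, fix $K$ and let $N_i=\lfloor ikt/K\rfloor$. Let $g_i$ be the estimator for $N'=N_i$. Let $a_i$ rise linearly from $0$ at $W=N_i$ to $1$ at $W=N_{i+1}$, and be constant outside that interval. Send a bit with conditional mean
$$(1-\eta)\frac xK\sum_{i=1}^{K-1}a_ig_i .$$
This is $o(1)$, so the bit is well defined.

Changing $w$ rounds moves $W$ by at most $kw$, so the $a_i$ change by at most $(1+o(1))Kw/t$ in total. The unconditional mean is at most $x$ in absolute value and changes by at most $(1-\eta+o(1))\epsilon$. Hence the bit is private. In the real run, its slope is at least
$$\big((1-\eta)^2-o(1)\big)\,x\sqrt{2kt\ln(1/x)}\cdot\frac1K\sum_{i=1}^{K-1}\sqrt{i/K}.$$
Letting $\eta\to0$ and $K\to\infty$ completes the proof. ∎

### 4.3 Comparison with Private Realisations

Draw $k$ realisations for each round in advance. Call a protocol *reward-private* if, against every strategy, changing this table in $w$ rounds changes each transcript probability by a factor of at most $e^\epsilon$.

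**Proposition 1.** *A reward-private protocol has $J\le3\epsilon^2\lceil t/w\rceil^2k\min\{t,w\}$.*

*Proof.* Split the rounds into $\lceil t/w\rceil$ blocks of length at most $w$. Let $h$ be the probability of a given transcript, conditional on the table. Let $Z_i$ be the centred sum of block $i$, divided by $\sqrt{q(1-q)}$. Then $F'=\sum_i\mathbb E[hZ_i]$.

The minimum $h_i$ of $h$ over the values of block $i$ is independent of $Z_i$, and $0\le h-h_i\le(e^\epsilon-1)h_i$. Thus
$$|\mathbb E[hZ_i]|\le(e^\epsilon-1)F\sqrt{k\min\{t,w\}}.$$
Sum over blocks, square, divide by $F$, and sum over transcripts. ∎

For $w=1$ this bound is $3k\epsilon^2t^2$. In the limit of Theorem 1(b), quantity privacy allows more by a factor of order $t\ln(1/\epsilon t)$. For $w=T$ the factor is of order $\ln(1/\epsilon)$.

## 5 Q-FCB: Quantity-private Federated Combinatorial Bandit

*Section Outline:* We first combine ramp bits into an estimate of $q$ when the number of buyers is unknown. We then give the algorithm and its budget allocation. Last, we prove its privacy.

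### 5.1 What to Communicate

Take a block of $t$ rounds and an amplitude $y$, with $D$ as in the ramp bit. Suppose that an unknown fraction $\bar a$ of the agents buy $k$ units throughout the block and the rest buy nothing. Define
$$f_d(q)=P_d(q-\tfrac12),\qquad \mathcal D=\{d,d-1:d=1,2,4,\dots,D\},\qquad \mathcal D_0=\{0,D-1,D\}.$$
Let $\omega$ be the equal mixture of the uniform distributions on $\mathcal D$ and $\mathcal D_0$. Put $\sigma=1/(y\sqrt n)$ and $\beta=C_1\Lambda^{3/2}\sigma$, for a large constant $C_1$.

**Procedure 1: Share.**

1. Each agent $j$ draws $d_j\sim\omega$ and broadcasts $d_j$ together with its ramp bit $Y_j$ for $f_{d_j}$.
2. Everyone computes $M_d=(ny\omega_d)^{-1}\sum_{j:d_j=d}Y_j$ for $d\in\mathcal D$.
3. Among the pairs $(\hat a,\hat q)\in[0,1]^2$ with $|M_d-\hat af_d(\hat q)|\le\beta$ for all $d\in\mathcal D$, choose one that minimises $\max_{d\in\mathcal D_0}|M_d-\hat af_d(\hat q)|$. Break ties by a fixed rule, and set $\hat q=1/2$ if there is no such pair.

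**Lemma 3.** *Let $E=\max_{d\in\mathcal D_0}|M_d-\bar af_d(q)|$. Then $\Pr(E>v\sigma)\le6e^{-v^2/72}$ for all $v>0$. Moreover, with probability at least $1-e^{-3\Lambda}$, we have $|M_0-\bar a|\le E\le\beta$ and*
$$M_0\ge50\beta\quad\Longrightarrow\quad|\hat q-q|\le\frac{32E}{\bar aD}.$$

*Proof.* We have $\mathbb EM_d=\bar af_d(q)$. Hoeffding's inequality gives
$$\Pr(|M_d-\bar af_d(q)|>v\sigma)\le2e^{-v^2\omega_d^2/2}.$$
On $\mathcal D_0$ we have $\omega_d\ge1/6$, which gives the first claim. On $\mathcal D$ we have $\omega_d\ge c/\Lambda$, so all deviations are at most $\beta$ with the stated probability.

Assume this event and $M_0\ge50\beta$, so that $\bar a\ge49\beta$. The true pair $(\bar a,q)$ is a candidate in step 3. Since $f_0=1$, it follows that $|\hat a-\bar a|\le2E$. Consequently,
$$\bar a\,|f_d(q)-f_d(\hat q)|\le\begin{cases}4\beta,&d\in\mathcal D,\\4E,&d\in\mathcal D_0.\end{cases} \tag{7}$$

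Write $q-\frac12=\cos\phi$ and $\hat q-\frac12=\cos\hat\phi$, with both angles in $[\pi/3,2\pi/3]$. Let $\bar\phi$ be their midpoint and $\tau$ half their distance. Then $|q-\hat q|\le2\tau\le\pi/3$, and
$$|f_d(q)-f_d(\hat q)|=2|\sin d\bar\phi|\,|\sin d\tau| .$$

Let $d$ be the largest power of two with $d\le D$ and $d\tau\le\pi/2$. We claim that one of $f_d,f_{d-1}$ differs at $q$ and $\hat q$ by at least $d\tau/4$. For $d=1$ this is immediate. For $d\ge2$, both $\sin d\tau$ and $\sin(d-1)\tau$ are at least $d\tau/\pi$, while $|\sin d\bar\phi|+|\sin(d-1)\bar\phi|\ge\sin\bar\phi\ge\sqrt3/2$. The claim follows.

If $d<D$, then $d\tau>\pi/4$, and (7) gives $\bar a\pi/16\le4\beta$. This contradicts $\bar a\ge49\beta$. So $d=D$, and (7) gives $\tau\le16E/(\bar aD)$. ∎

### 5.2 Privacy Budget Allocation and Algorithm

Let $m=1$ and $\alpha=0$. Phase $r=0,1,\dots$ consists of $t_r=2^r$ *open* rounds followed by $t_r$ *sealed* rounds. The buyer uses only the open realisations, and the sender uses only the sealed records. Set
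$$y_r=\frac{x_{t_r}}{16\big(1+\log_2^+(w/t_r)\big)^2},\qquad \ell_r=\ln(eT/t_r).$$

**Algorithm 1: Q-FCB.** Initially all agents are active. In phase $r$:

1. Active agents buy $k$ units in every round, and the others buy nothing. Stop when round $T$ is reached.
2. All agents run Share on the sealed rounds with amplitude $y_r$. Denote its parameters by $\sigma_r,\beta_r,D_r$, and put $b_r=\sigma_r\sqrt{72\ell_r}$.
3. If $M_0\ge50\beta_r$, each active agent sets $U_j=\hat q+33b_r/(M_0D_r)$. Otherwise it sets $U_j$ to the mean of its open realisations in this phase, plus $\sqrt{2\Lambda/(kt_r)}$.
4. An active agent becomes inactive permanently if $c_j>U_j$.

### 5.3 Q-FCB: DP Guarantees

**Proposition 2.** *Q-FCB is $(\epsilon,0,w)$-private. For $w=T$, the transcript is also $\epsilon$-DP with respect to an agent's cost.*

*Proof.* Condition on the agent's open realisations and the other agents' coins. Its quantities in phase $r$ are then determined by the script and the earlier transcript. The sealed realisations are fresh and affect only that phase's message.

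The likelihood ratio of a transcript under two scripts therefore factors over the phases, and (6) bounds each factor. Let the scripts differ in $w_r$ sealed rounds of phase $r$, where $\sum_rw_r\le w$. The total loss is at most
$$\sum_{r:\,t_r>w}\frac{\epsilon w_r}{2w}+\sum_{i\ge0}\frac{\epsilon}{8(1+i)^2}\le\epsilon .$$
When $w=T$, only the second sum occurs. It allows the ramp values $a$ to differ arbitrarily in every phase, so it also covers a change of cost. ∎

## 6 Regret Guarantees

Both lower bounds use the following consequence of an information bound.

**Lemma 4.** *Let $m=1$. Suppose that each agent's shared information after $t$ rounds is at most $\bar J$, for all strategies and all $q\in[1/4,3/4]$. Let $V$ consist of one agent's purchases, its table of realisations and the transcript, up to round $t$. If $\Delta\le1/(5\sqrt{kt+n\bar J})$, then the laws of $V$ at $q=\frac12\pm\Delta$ have total variation distance at most $1/2$.*

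*Proof.* Call the agent $j$. Temporarily give each agent $u$ its own quality parameter, with angle $\theta_u$. Since coins are independent, $\Pr(V=v)=\prod_u\varphi_u(v;\theta_u)$. For $u\ne j$, the factor $\varphi_u$ is the probability that $u$ sends its messages in $v$ when fed the other messages in $v$.

These products sum to $1$ for all parameter values. Differentiating in $\theta_u$ and $\theta_{u'}$ shows that the scores $\partial\ln\varphi_u$ of distinct agents are uncorrelated. The score of $j$ has variance $kt$. For $u\ne j$, the variance is $u$'s shared information against the fixed behaviour of the others, so it is at most $\bar J$.

Thus, when all parameters are equal, $V$ has Fisher information $I(\theta)\le kt+n\bar J$. The relevant interval of angles has length at most $5\Delta$. Hence
$$\mathrm{TV}(P_+,P_-)\le\big\|\sqrt{P_+}-\sqrt{P_-}\big\|_2\le\frac12\int\sqrt{I(\theta)}\,d\theta\le\frac12 .$$
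∎

When $\delta=0$, we also have
$$1+n\Phi_t\le C\ln(en)\,(1+nx_t^2). \tag{8}$$
To see this, consider $x_t\ge n^{-1/2}$ and $x_t<n^{-1/2}$ separately, and use that $x^2\ln(e/x)$ increases on $(0,1]$.

### 6.1 Separated Instances with a Quality Constraint

Call an instance *$\gamma$-separated* if two conditions hold.

- Every nonzero procurement vector has average quality at distance more than $\gamma$ from $\alpha$.
- Each agent's optimal vector $\mathbf s^*$ earns more than every other feasible $\mathbf s$ by more than $\gamma\|\mathbf s-\mathbf s^*\|_1$.

The first is the kind of separation assumed by Solanki et al. The second is a revenue gap. Together they ensure that estimating every quality to within $\gamma$ identifies each agent's optimum.

For $w=1$, let $\psi(t)=kt(1+nx_t^2)$, and let $t_\gamma$ be the least positive integer with $\psi(t_\gamma)\ge\gamma^{-2}$. Solving this inequality gives
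$$t_\gamma=\Theta\Big(1+\min\Big\{\frac1{k\gamma^2},\ \frac1{nk\gamma^2}+\frac1{(nk\gamma^2\epsilon^2)^{1/3}}\Big\}\Big).$$

**Theorem 2.** *Let $w=1$, $\delta=0$ and $0<\gamma\le1/8$.*

*(a) For every $m$, there is a private protocol, given $\gamma$, with $\mathcal R\le Cmk\Lambda^4\min\{T,t_\gamma\}$ on all $\gamma$-separated instances.*

*(b) For $m=1$ and $\alpha=1/2$, every private protocol has $\mathcal R\ge ck\min\{T,t_\gamma\}/\ln(en)$ on some $\gamma$-separated instance.*

*Proof.* (a) Let $t=\lceil C_2\Lambda^4t_\gamma\rceil$ for a large constant $C_2$. If $t\ge T$, the bound is trivial. Otherwise, every agent buys $k$ units from every producer for $t$ rounds. The agents then run Share for each producer with $y=x_t/16$, and send nothing afterwards. This is private by (6).

Since $\psi(t)/t$ is nondecreasing, $\psi(t)\ge C_2\Lambda^4\gamma^{-2}$. If $\beta\le1/51$, the agents use $\hat q$. In this case $nx_t^2\ge1$, so Lemma 3 and (5) bound the error by $32\beta/D\le C\Lambda^{3/2}/\sqrt{\psi(t)}$. Otherwise $nx_t^2\le C\Lambda^3$, and each agent uses its own sample means. Their errors are at most $\sqrt{2\Lambda/(kt)}\le C\Lambda^2/\sqrt{\psi(t)}$ by Hoeffding's inequality.

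In either case, all errors are at most $\gamma$ with probability at least $1-1/T$. Each agent now commits to the optimum for its estimates. The regret is at most $mk(t+1)$.

(b) Take all costs zero and $q=\frac12\pm2\gamma$. Both instances are $\gamma$-separated. Buying $l$ units has regret at least $(k-l)/2$ in the first and at least $l/2$ in the second.

By Theorem 1(a) and (8), the quantity $kt+n\bar J$ is at most $C\ln(en)\psi(t)$. Since $\psi(t_\gamma-1)<\gamma^{-2}$, Lemma 4 applies with $\Delta=2\gamma$ for every $t\le c(t_\gamma-1)/\ln(en)$. For such $t\le T$, each agent's expected regrets in the two instances sum to at least $kt/4$.

The first purchase has the same law in both instances, so the sum is also at least $k/2$. Averaging over agents and the two instances proves (b). ∎

For reward-private protocols, Proposition 1 and the same proof force regret $\Omega\big(k\min\{T,\ 1/(k\gamma^2),\ (nk\gamma^2\epsilon^2)^{-1/2}\}\big)$. Protecting only quantities replaces this square root by a cube root.

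### 6.2 Instances without Separation

Define
$$\mathcal B=k+\max_{1\le t\le T}\sqrt{\frac{kt}{1+nx_t^2}} .$$

**Theorem 3.** *Let $m=1$ and $\alpha=0$.*

*(a) Every $(\epsilon,\delta,w)$-private protocol has, for costs $c_j=1/2$ and some $q\in[1/4,3/4]$,*
$$\mathcal R\ge c\Big(k+\max_{1\le t\le T}\sqrt{\frac{kt}{1+n\Phi_t}}\Big).$$
*For $\delta=0$, this is at least $c\mathcal B/\sqrt{\ln(en)}$.*

*(b) Q-FCB has $\mathcal R\le C\Lambda^5\mathcal B$ for all $q$ and all costs.*

*(c) Suppose that $w=T$, all costs are equal, and $n\epsilon^2\ge C_3\Lambda^7$ for a large constant $C_3$. Then Q-FCB has*
$$\mathcal R\le C\Big(k+\sqrt{\frac{kT}{n\epsilon^2\ln(e/\epsilon)}}\Big).$$
*This matches (a) up to a constant factor whenever $\delta\le\epsilon^2\ln(e/\epsilon)$.*

*Proof.* (a) Fix $t$. Take $q=\frac12\pm\Delta$, with the largest $\Delta$ allowed by Lemma 4 for $\bar J=Ckt\Phi_t$. Let $W$ be the number of units an agent buys in the first $t$ rounds. Its expected regrets in the two instances sum to at least
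$$\Delta\big(\mathbb E_+[kt-W]+\mathbb E_-W\big)\ge\Delta kt/2 .$$
Averaging over agents and signs gives the second term. The first round alone, with $\Delta=1/4$, gives $k/8$. The last assertion follows from (8).

(b) The first phase costs at most $2k$. Let $\mathcal G$ be the event that the conclusions of Lemma 3 hold in every phase and that every active agent's open mean is within $\sqrt{2\Lambda/(kt_r)}$ of $q$. A union bound gives $\Pr(\mathcal G^c)\le1/(kT)$, so $\mathcal G^c$ contributes at most $1$.

On $\mathcal G$, charge two kinds of loss to phase $r$:

- the loss in phase $r+1$ of agents that remain active although $c_j>q$;
- all future loss of agents that become inactive although $c_j<q$.

These charges cover all regret after the first phase. At most $\bar an$ agents are involved, where $\bar a$ is the active fraction in phase $r$.

*Case 1: $M_0\ge50\beta_r$.* Here $0.98M_0\le\bar a\le1.02M_0$. Hence $U_j-\hat q$ lies between $32b_r/(\bar aD_r)$ and $34b_r/(\bar aD_r)$.

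By Lemma 3, an agent of the first kind has $c_j-q\le(32E+34b_r)/(\bar aD_r)$. An agent of the second kind has $q-c_j\le32(E-b_r)_+/(\bar aD_r)$. The factor $\bar a$ cancels when we average over agents, so the charge is at most
$$\frac{4kt_r(32E+34b_r)+32kT(E-b_r)_+}{D_r}.$$
The tail bound for $E$ gives $\mathbb EE\le C\sigma_r$ and $\mathbb E(E-b_r)_+\le C\sigma_re^{-\ell_r}\le C\sigma_rt_r/T$. The expected charge is therefore at most
$$C\,kt_r\,\sigma_r\sqrt{\ell_r}/D_r. \tag{9}$$
On $\mathcal G$, this case requires $49\beta_r\le1$, and hence $\sigma_r\le1$.

*Case 2: $M_0<50\beta_r$.* Here $\bar a\le\min\{1,51\beta_r\}$, and no agent with $c_j<q$ stops. The charge is at most $C\min\{1,\beta_r\}\sqrt{kt_r\Lambda}$.

By (5), both cases cost at most $C\Lambda^2\sqrt{kt_r}\min\{1,\sigma_r\}$. Also $\sigma_r\le C\Lambda^2/(x_{t_r}\sqrt n)$. Summing over the $O(\Lambda)$ phases proves (b).

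(c) Now $\sigma_r\le C\ell_r^2/(\epsilon\sqrt n)$, so the hypothesis gives $\beta_r\le1/51$ in every phase. On $\mathcal G$, Case 1 therefore occurs as long as all agents are active. They compare the same bound with the same cost, so they stop together. Only the charges (9) arise.

Using (5) and $y_r\le\epsilon/16$, these charges sum to at most
$$\frac C{\epsilon\sqrt n}\sum_r\ell_r^{5/2}\Big(1+\sqrt{\frac{kt_r}{\ln(e/\epsilon)}}\Big)\le\frac{C\Lambda^{7/2}}{\epsilon\sqrt n}+C\sqrt{\frac{kT}{n\epsilon^2\ln(e/\epsilon)}} .$$
The first term is $O(1)$. Finally, take $t=T$ in (a) for the matching lower bound. ∎

*Discussion:* For $w=1$, maximising separately over $t\le1/\epsilon$ and $t>1/\epsilon$ gives
$$\mathcal B=\Theta\Big(k+\sqrt{kT/n}+\sqrt{k\min\{T,\ 1/(\epsilon\sqrt n)\}}\Big).$$
Thus, in the setting of Theorem 3, the price of pure per-round privacy is an additive term of at most $\sqrt k\,(n\epsilon^2)^{-1/4}$, up to logarithms. This price disappears once $\epsilon\ge\sqrt n/T$. When $\epsilon\le1/(T\sqrt n)$, federation gains at most logarithmic factors over learning alone.

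For reward-private protocols, Proposition 1 and the proof of (a) give the lower bound $\Omega\big(\sqrt{k\min\{T,1/(n\epsilon^2)\}}\big)$ when $w=1$. When $w=T$, they give $\Omega\big(\sqrt{kT/(1+n\epsilon^2)}\big)$. Part (c) beats the latter by a factor of order $\sqrt{\ln(e/\epsilon)}$ whenever its second term dominates. Q-FCB does so without being told that the costs are equal, and while keeping each cost private.

## 7 Conclusion and Future Work

We determined how much Fisher information about quality an agent can share while hiding its procurement quantities, with sharp constants in the high-privacy limit. For one producer and pure privacy, this yields the minimax regret up to logarithms, both for separated constrained instances and for arbitrary unconstrained ones. In the stated regimes, hiding how much was bought is polynomially cheaper than hiding what was observed, and it remains logarithmically cheaper when the whole history is hidden.

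We have not determined the optimal dependence on the number of producers, or treated unequal capacities or a binding constraint without separation. Our regret upper bounds do not exploit $\delta>0$. The logarithmic gaps in Theorems 2 and 3(b) also remain, so the logarithmic gain in regret is established only for equal costs.
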